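\documentclass[a4paper,12pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Global Convergence of Operator Splitting \\ under Curvature Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Splitting methods for conic programs can imitate interior-point methods by adapting their metric to barrier curvature or to the active set. The usual convergence theory requires this adaptation to die out. We show that the two natural rules can indeed fail. On strictly convex quadratic programs, exact curvature matching cycles for every constant step length, and ADMM cycles when its penalties are multiplied on active constraints and divided on inactive ones by any fixed factor. We then show that one scalar shift in the matching formula restores convergence for every cone with a self-concordant barrier. The resulting iteration contracts the Moreau-slack error from any starting point and any starting metric, without a line search, a central-path neighbourhood or a bound on the metrics. If $D$ bounds the initial error in units of $\sqrt\mu$, it finds the central point at barrier parameter $\mu$ to accuracy $\varepsilon$ in $D+2\log D+O(\log\log(1/\varepsilon))$ steps, whatever the dimension and conditioning. A preset barrier schedule replaces the dependence on $D$ by $O(\nu\log(1+D/\nu))$ for a barrier of degree $\nu$. At $\mu=0$ the same formula is an active-set penalty rule for ordinary ADMM, and it converges globally and superlinearly on nondegenerate quadratic programs.
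\end{abstract}

\begingroup\small\renewcommand{\contentsname}{\normalsize Contents}\tableofcontents\endgroup

\section{Introduction}

We study splitting methods for the conic program
\begin{equation}
 \begin{aligned}
 \min_x\quad &\tfrac12x^\top Px+q^\top x\\
 \text{subject to}\quad &Ax+s=b,\quad s\in K,
 \end{aligned}
 \tag{P}\label{eq:P}
\end{equation}
with $x\in\R^n$, $P\succeq0$ and a proper cone $K\subset\R^m$. We assume that $\ker P\cap\ker A=\{0\}$, so that the linear systems below need no primal regularisation.

The speed of a splitting method on \eqref{eq:P} depends heavily on its metric $R$, and solvers such as OSQP \cite{osqp}, COSMO \cite{cosmo} and SuperADMM \cite{superadmm} change the metric as they run. Pereira and Goulart \cite{pg} recently showed what such changes can achieve. They encode a complementary slack and multiplier in one vector, the \emph{Moreau slack}. When $R$ equals the current barrier Hessian, doubling the splitting correction of this vector gives exactly the Newton step of an implicit interior-point method (IPM) \cite{implicit}. Raising the penalties of active constraints and lowering the others imitates the same weighting.

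Their convergence analysis is local, and they leave convergence under changing metrics open \cite[Sec.~4.3]{pg}. This is the question we address. Splitting with a fixed metric converges from every starting point, while matched splitting is fast near a solution. Can one iteration have both properties, and how quickly may its metric move?

For the obvious rules the answer is negative. Exact matching has periodic orbits, however small a constant step length we use. So does matching with a limit on the change per step, however tight the limit. At zero barrier parameter the second rule is the multiplicative active-set rule underlying SuperADMM.

Our main result is that a shifted form of matching converges globally, with an explicit rate. For the orthant, with $R=\diag(\rho_i)$ and doubled corrections, it replaces the IPM weight $y_i/s_i$ by
\begin{equation}
 \boxed{\rho_i^+=\frac{y_i+r\sqrt{\rho_i}}{s_i+r/\sqrt{\rho_i}},}
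 \label{eq:headline}
\end{equation}
where $r$ bounds the current error in the Moreau slack. At barrier parameter $\mu$, each iteration then multiplies the squared error by at most $r/(r+2\sqrt\mu)$. The shift can therefore be reduced on a preset schedule, and the iteration turns into implicit Newton as $r\to0$. Theorem~\ref{thm:main} proves this for arbitrary self-concordant barriers. It gives one iteration bound that is independent of dimension and another that is logarithmic in the initial error.

We draw four consequences. The initial error need not be known. Metric updates may be skipped at will, so that any test for reusing a factorisation becomes safe. At $\mu=0$ we obtain a convergent active-set rule for ordinary ADMM. Finally, a variant for the semidefinite cone keeps the proximal map in closed form.

The standard theory of variable-metric splitting assumes summable changes in the metric \cite{hyw,combettes,lorenz}. Recent work on per-constraint penalties obtains convergence by restricting the updates \cite{perconstraint}, and other approaches learn the metric online \cite{online} or rescale using a central point computed beforehand \cite{xiong}. ABIP \cite{abip} applies splitting to barrier subproblems without matching their curvature. We know of no earlier global rate for a Douglas--Rachford iteration whose metric tracks the barrier Hessian from an arbitrary start.

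Our proof pays for each metric change with a surplus term in the descent inequality. That idea comes from accelerated primal--dual methods for strongly convex problems \cite{chambolle}; see also \cite{valkonen}. On the Newton side, Permenter \cite{permenter} obtains global convergence on the complementarity manifold of a symmetric cone by choosing step lengths, and Dvurechensky and Nesterov \cite{dvurechensky} obtain dimension-free bounds for self-concordant minimisation by path-following. Our logarithmic bound has the linear dependence on the barrier degree $\nu$ that is familiar from infeasible IPMs \cite{roos}. It does not reach the $\sqrt\nu$ dependence of homogeneous embeddings \cite{nty}, and each metric update calls for a new factorisation. Our counterexamples use interpolation with cyclic symmetry, as Goujaud et al.\ \cite{goujaud} do for the heavy-ball method. Cycling of the nonsmooth Newton method for complementarity problems is already known \cite{bengharbia}.

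Section~\ref{sec:cycles} defines the iteration and constructs the cycles. Section~\ref{sec:main} introduces shifted matching and proves the main theorem, and Section~\ref{sec:consequences} develops its consequences.

\subsection{Notation}

We write $\|u\|_R^2=u^\top Ru$ for $R\succ0$, and $K^*$ for the dual cone. Scalar functions act on symmetric matrices through their eigenvalues. The function $F$ is a $\nu$-logarithmically homogeneous self-concordant barrier for $K$, so $\nu\geq1$. Its local norm at $s$ is $\|u\|_s=\|u\|_{\nabla^2F(s)}$, with dual norm $\|\cdot\|_s^*$.

We use the following standard facts \cite[Ch.~2]{nn}. First, $\nabla^2F(s)s=-\nabla F(s)$ and $\|s\|_s=\|\nabla F(s)\|_s^*=\sqrt\nu$. Second, the open unit ball of $\|\cdot\|_s$ about $s$ lies in $\operatorname{int}K$, and that of $\|\cdot\|_s^*$ about $-\nabla F(s)$ lies in $\operatorname{int}K^*$. Consequently
\begin{equation}
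 \|u\|_s\leq-\ip{\nabla F(s)}{u}\quad(u\in K),\qquad
 \|w\|_s^*\leq\ip{s}{w}\quad(w\in K^*).
 \label{eq:cone-bounds}
\end{equation}
Third, applying \cite[Thm.~4.1.7]{nesterov} to $F$ and to its self-concordant conjugate gives, for $s,s'\in\operatorname{int}K$,
\begin{equation}
 \ip{\nabla F(s)-\nabla F(s')}{s-s'}\geq\frac{t^2}{1+t}
 \label{eq:sc}
\end{equation}
both for $t=\|s-s'\|_s$ and for $t=\|\nabla F(s)-\nabla F(s')\|_s^*$.

\section{Two natural rules and their cycles}
\label{sec:cycles}

\subsection{Splitting with a changing metric}

The feasibility equations of \eqref{eq:P} define the affine set
\begin{equation}
 \M=\{(s,y):Ax+s=b,\ Px+q+A^\top y=0\text{ for some }x\}.
\end{equation}
It is monotone, since any two of its points satisfy $\ip{s-s'}{y-y'}=(x-x')^\top P(x-x')\geq0$. A \emph{central point} at $\mu>0$ is a pair in $\M$ with $y=-\mu\nabla F(s)$. A \emph{KKT pair} is a pair in $\M\cap(K\times K^*)$ with $\ip sy=0$.

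Following \cite{pg}, we recover a pair satisfying the complementarity relation from a Moreau slack $v\in\R^m$ by
\begin{equation}
 s=\underset{u}{\arg\min}\bigl\{\mu F(u)+\tfrac12\|u-v\|_R^2\bigr\},\qquad y=R(s-v).
 \label{eq:recover}
\end{equation}
At $\mu=0$ the term $\mu F$ is read as the indicator of $K$. In either case $v=s-R^{-1}y$.

An iteration starts from $(v,R)$, recovers $(s,y)$, chooses a new metric $R_+\succ0$, and computes $\Delta$ and $v^+$ from
\begin{equation}
 (\widetilde s,\widetilde y):=(s+\Delta,\ y-R_+\Delta)\in\M,\qquad
 v^+=s-R_+^{-1}y+\alpha\Delta,
 \label{eq:step}
\end{equation}
where $0<\alpha\leq2$. The correction $\Delta$ is unique, and finding it takes one solve with $P+A^\top R_+A$. For $R_+=R$ this is Douglas--Rachford splitting \cite{lions}, and $\alpha=1$, $\mu=0$ gives ADMM. The choice $\alpha=2$, $R_+=\mu\nabla^2F(s)$ gives implicit Newton \cite[Prop.~1]{pg}.

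\subsection{From scalar orbits to quadratic programs}

For the rest of this section let $K=\R_+^m$, $F(s)=-\sum_i\log s_i$ and $R=\diag(\rho_i)$. We consider two rules, applied to each coordinate:
\begin{align}
 \rho^+&=y/s&&\text{(exact matching)},\label{eq:exact}\\
 \rho^+&=\min\bigl\{\theta\rho,\ \max\{\rho/\theta,\ y/s\}\bigr\}&&\text{(limited matching, $\theta>1$)}.\label{eq:limited}
\end{align}
At $\mu=0$, rule \eqref{eq:limited} multiplies the penalty by $\theta$ if $y>0$ and divides it by $\theta$ if $s>0$. The tie $s=y=0$ will not occur in our examples.

We prescribe the iterates first and fit a problem to them afterwards. A \emph{scalar orbit} is a $T$-periodic sequence $(s_k,y_k,\rho_k)$ with $s_k,y_k\geq0$ and $s_ky_k=\mu$, in which the rule produces $\rho_k$ from $(s_k,y_k,\rho_{k-1})$. For \eqref{eq:step} and \eqref{eq:recover} to carry state $k$ to state $k+1$ in the metric $\rho_k$, the linear solve must return
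\begin{equation}
 \sigma_k=s_k+\Delta_k,\qquad \eta_k=y_k-\rho_k\Delta_k,\qquad
 \Delta_k=\frac1\alpha\Bigl(s_{k+1}-s_k-\frac{y_{k+1}-y_k}{\rho_k}\Bigr)
 \label{eq:responses}
\end{equation}
as the values of $\widetilde s$ and $\widetilde y$. For $z^T=1$, write $\widehat\sigma(z)=\sum_k\sigma_kz^k$, summed over one period.

\begin{proposition}[Realising scalar orbits]
\label{prop:realise}
Suppose that finitely many scalar orbits of \eqref{eq:exact}, or of \eqref{eq:limited}, have a common period $T\geq2$ and satisfy
\begin{equation}
 \sum_j\re\Bigl(\widehat\sigma^{\,j}(z)\,\overline{\widehat\eta^{\,j}(z)}\Bigr)>0
 \qquad\text{whenever }z^T=1,\ z\neq1.
 \label{eq:spectral}
\end{equation}
Then the iteration has a nonconstant periodic orbit on some problem $\min\{\frac12x^\top Px+q^\top x:x\geq0\}$ with $P\succ0$.
\end{proposition}

\emph{Proof.} The mirror image $(y_k,s_k,1/\rho_k)$ of a scalar orbit is again a scalar orbit, and by \eqref{eq:responses} it has $\sigma$ and $\eta$ exchanged. Create one coordinate for each of the $T$ time shifts of each given orbit and of its mirror image. Let $\boldsymbol\sigma_k,\boldsymbol\eta_k\in\R^m$ collect the required outputs at time $k$. Then
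\[
 \ip{\boldsymbol\sigma_k}{\boldsymbol\eta_{k'}}
 =\sum_j\sum_{l=0}^{T-1}\bigl(\sigma^j_{k+l}\eta^j_{k'+l}+\eta^j_{k+l}\sigma^j_{k'+l}\bigr)
\]
defines a symmetric circulant matrix. Its eigenvalues are twice the sums in \eqref{eq:spectral}, so it is positive definite on vectors whose entries sum to zero.

Let $U$ and $V$ have columns $\boldsymbol\sigma_k-\boldsymbol\sigma_0$ and $\boldsymbol\eta_k-\boldsymbol\eta_0$ for $1\leq k<T$. We have shown that $U^\top V$ is symmetric positive definite. As in multisecant updates \cite{schnabel}, set
\[
 P=V(U^\top V)^{-1}V^\top+I-U(U^\top U)^{-1}U^\top,\qquad q=\boldsymbol\eta_0-P\boldsymbol\sigma_0.
\]
Then $P\succeq0$ and $PU=V$. If $x^\top Px=0$, then $x=U\xi$ with $V^\top U\xi=0$, so $x=0$. With $A=-I$ and $b=0$, the set $\M=\{(s,Ps+q)\}$ contains every $(\boldsymbol\sigma_k,\boldsymbol\eta_k)$. By uniqueness of $\Delta$, the iteration follows the prescribed orbits. They are not all constant, because $U\ne0$. \hfill$\square$

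\subsection{Exact matching}

\begin{proposition}[Exact matching cycles]
\label{prop:exact}
For every $\mu>0$ and $\alpha\in(0,2]$, the iteration with rule \eqref{eq:exact} has a nonconstant periodic orbit on a strictly convex quadratic program.
\end{proposition}

\emph{Proof.} Scaling $s$ and $y$ together, we may take $\mu=1$. Every positive periodic sequence $(s_k)$ then defines a scalar orbit, with $y_k=1/s_k$ and $\rho_k=1/s_k^2$. With $\gamma=\alpha/2$, equations \eqref{eq:responses} become
\[
 s_{k+1}=\Psi_{\sigma_k}(s_k),\qquad \eta_k=\frac{2s_k-\sigma_k}{s_k^2},\qquad
 \Psi_\sigma(s):=\gamma(\sigma-s)+\sqrt{s^2+\gamma^2(\sigma-s)^2}.
\]
Note that $\Psi_0(s)=\omega s$, where $\omega=\sqrt{1+\gamma^2}-\gamma<1$. If $s\leq\sigma$, then $\gamma\sigma\leq\Psi_\sigma(s)\leq2\sigma$. If $s\geq\sigma\geq0$, then $\omega s\leq\Psi_\sigma(s)\leq s$, since $\Psi$ increases with $\sigma$. Thus, with $c=\min\{\gamma,\omega\}$,
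\begin{equation}
 c\sigma\leq\Psi_\sigma(s)\leq\max\{s,2\sigma\}.
 \label{eq:psi}
\end{equation}

Take $T=2\ell+1$ and prescribe
\[
 \sigma_0=\tfrac14,\qquad \sigma_1=\dots=\sigma_\ell=1,\qquad \sigma_{\ell+1}=\dots=\sigma_{2\ell}=0.
\]
By \eqref{eq:psi}, the continuous map $s_1\mapsto s_{T+1}$ sends $[c/4,2]$ into itself, and a fixed point gives a scalar orbit. On this orbit $s_1,\dots,s_{\ell+1}\in[c/4,2]$, after which $s_k$ shrinks by the factor $\omega$ at each step until $s_0=s_T=\omega^\ell s_{\ell+1}$. For large $\ell$ we therefore have $\eta_0\leq-\omega^{-2\ell}/32$, while every other $\eta_k$ is $O(\omega^{-\ell})$. If $z^T=1$ and $z\neq1$, then $\re\widehat\sigma(z)=\frac14-\frac12$. Hence
\[
 \re\bigl(\widehat\sigma(z)\overline{\widehat\eta(z)}\bigr)\geq\frac{\omega^{-2\ell}}{128}-O(\ell^2\omega^{-\ell})>0
\]
for large $\ell$, and Proposition~\ref{prop:realise} applies. \hfill$\square$

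\paragraph{The defect test does not prevent cycling.}
The refresh rule of \cite[Sec.~4.3]{pg} takes doubled steps and sets $R=B:=\mu\nabla^2F(s)$ when a relative defect exceeds a tolerance. That defect vanishes only if $(R-B)\Delta=0$, where $\Delta$ is computed with the stored $R$. Since \eqref{eq:spectral} is an open condition, we can perturb the orbit so that $s_{k+1}\neq s_k$ for every $k$. The stored $R$ then differs from $B$ in every coordinate, and $\Delta\ne0$ because the iterate is not the central point. For every sufficiently small tolerance, the rule refreshes at each step and follows the cycle.

\subsection{Limited matching and active-set penalties}

\begin{proposition}[Slow adaptation cycles]
\label{prop:limited}
For every $\mu\geq0$, $\alpha\in[1,2)$ and $\theta>1$, the iteration with rule \eqref{eq:limited} has a nonconstant periodic orbit on a strictly convex quadratic program.
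\end{proposition}

\emph{Proof.} We first construct two sequences with $y_k\equiv0$, labelling each time active or inactive, and then perturb them into scalar orbits. Implied constants depend only on $\theta$ and $\alpha$.

Let $L$ be large, $\ell=10L$ and $T=2\ell$. Set $g_k=\theta^{-k^2/2}$ for $|k|\leq L$ and $g_k=0$ otherwise, and let $\Gamma=\sum_kg_k$. The polynomial $\chi(z)=z+(1-z)/\alpha$ has nonnegative coefficients summing to one. Let $w_k$ be the coefficients of the Laurent polynomial
\[
 \widehat w(z)=\widehat g(z)\bigl[z-\tfrac12z^\ell(1+z)\chi(1/z)\bigr],
\]
and put $\bar s_k=\sum_{j<k}w_j$. This sequence is nonnegative, equals $\Gamma$ for $L+2\leq k\leq9L-1$, and vanishes outside $J=\{-L+2,\dots,11L+1\}$.

Let $J_1=\{3L,\dots,5L-1\}$ and $J_2=\{5L,\dots,7L-1\}$. For $j=1,2$, obtain $s^j$ from $\bar s$ by putting $0$ on $J_j$ and $2\Gamma$ on $J_{3-j}$, and extend it with period $T$. Then $s^1+s^2=2\bar s$. In sequence $j$, label the $\ell$ times in $J\setminus J_j$ inactive and the other $\ell$ times active. Set $\rho_k=\rho_{k-1}/\theta$ at inactive times and $\rho_k=\theta\rho_{k-1}$ at active times. The penalties are periodic, and we normalise them so that
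\[
 \rho_k=\theta^{1/2-k}\quad(-L+1\leq k<3L),\qquad
 \rho_k\leq\theta^{3/2-L}\quad(3L-1\leq k\leq11L+1).
\]

For $-L+1\leq k\leq L+1$ we have $s^j_{k+1}-s^j_k=g_{k-1}$ and $\rho_kg_{k-1}=\theta^{-k^2/2}$. All other nonzero increments occur where $\rho_k\leq\theta^{3/2-L}$, and their absolute values sum to $O(1)$. By \eqref{eq:responses}, for $z^T=1$ and $z\ne1$,
\[
 \widehat\eta^{\,j}(z)=-\frac{\widehat g(z)}{\alpha}+O(\theta^{-L}),\qquad
 \widehat\sigma^{\,j}(z)=O(L),\qquad
 \widehat\sigma^{\,1}(z)+\widehat\sigma^{\,2}(z)=\frac{2\chi(z)\widehat w(z)}{1-z}.
\]
Here $\widehat g(z)$, $z^\ell$ and $\chi(z)\chi(1/z)$ are real, and $(1+z)/(1-z)$ is imaginary. The second term of $\widehat w$ therefore contributes nothing to the leading real part, and the sum in \eqref{eq:spectral} equals
\[
 -\frac2\alpha\,\widehat g(z)^2\re\frac{z\chi(z)}{1-z}+O(L\theta^{-L})
 =\frac2\alpha\,\widehat g(z)^2\Bigl[\frac12+\Bigl(1-\frac1\alpha\Bigr)\re z\Bigr]+O(L\theta^{-L}).
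\]
The bracket is at least $1/\alpha-1/2>0$. On the unit circle, $\widehat g$ converges uniformly to $\sum_{k\in\mathbb Z}\theta^{-k^2/2}z^k$, which is strictly positive by Poisson summation. Thus \eqref{eq:spectral} holds for large $L$.

Fix such an $L$ and keep the penalties. For small $\epsilon>0$, put $y_k=\epsilon$ at active times, and replace any zero $s_k$ at an inactive time by $\epsilon$. This gives scalar orbits at $\mu=0$, and \eqref{eq:spectral} persists by continuity. For sufficiently small $\mu>0$, replace the zero member of each pair so that $s_ky_k=\mu$. Rule \eqref{eq:limited} still produces the same penalties, and \eqref{eq:spectral} again persists. Scaling $s$ and $y$ together reaches every $\mu>0$. Now apply Proposition~\ref{prop:realise}. \hfill$\square$

\medskip
The penalties on these cycles are bounded, so lower and upper bounds on the penalties do not in general restore convergence. We do not claim that the cycles are attracting.

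\section{Shifted matching and a global contraction}
\label{sec:main}

\subsection{The shifted metric}

We return to a general cone. Suppose that $(s,y)$ has been recovered from $(v,R)$ at barrier parameter $\mu'>0$. The mismatch between metric and curvature is measured by
\begin{equation}
 C=\bigl(R^{-1/2}BR^{-1/2}\bigr)^{1/2},\qquad B=\mu'\nabla^2F(s).
\end{equation}
For a shift $\tau>0$, \emph{shifted matching} is the update
\begin{equation}
 \boxed{R_+=R^{1/2}\,\Phi(C)^{\alpha/2}\,R^{1/2},\qquad \Phi(c)=\frac{\tau+c}{\tau+1/c}.}
 \label{eq:shifted}
\end{equation}
The limit $\tau\to\infty$ leaves the metric unchanged. For $\alpha=2$, the limit $\tau\to0$ gives $R_+=B$. On the orthant, $\alpha=2$ and $r=\tau\sqrt{\mu'}$ give \eqref{eq:headline}. For a product cone, with a separable barrier and block-diagonal $R$, the update acts on each block separately.

\subsection{Paying for a change of metric}

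Fix a pair $(s_*,y_*)\in\M$, and write $e_s=s-s_*$ and $e_y=y-y_*$. Define
\begin{equation}
 N_R=\|e_s\|_R^2+\|e_y\|_{R^{-1}}^2,\qquad G=-\ip{e_s}{e_y}.
\end{equation}
The squared error in the Moreau slack is
\begin{equation}
 E=\|v-(s_*-R^{-1}y_*)\|_R^2=N_R+2G\geq4G.
 \label{eq:E}
\end{equation}
It depends on $(v,R)$ but not on $\mu'$. Let $E^+$ be the same quantity for $(v^+,R_+)$.

Monotonicity of $\M$ gives $\ip{e_s+\Delta}{e_y-R_+\Delta}\geq0$, that is,
\begin{equation}
 G+\|\Delta\|_{R_+}^2\leq\ip{\Delta}{e_y-R_+e_s}.
 \label{eq:mono}
\end{equation}
Expanding $E^+=\|e_s-R_+^{-1}e_y+\alpha\Delta\|_{R_+}^2$ and using \eqref{eq:mono}, we obtain
\begin{equation}
 E^+\leq N_{R_+}+2(1-\alpha)G-\alpha(2-\alpha)\|\Delta\|_{R_+}^2.
 \label{eq:descent}
\end{equation}
With an unchanged metric this gives $E^+\leq E-2\alpha G$. The next result shows that the surplus $2\alpha G$ pays for the change \eqref{eq:shifted}, with enough left over to contract the whole error.

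\begin{proposition}[One-step contraction]
\label{prop:contraction}
Let $(s_*,y_*)$ be the central point at $\mu>0$. Recover $(s,y)$ at $\mu'\geq\mu$, and use \eqref{eq:shifted} with $\tau^2\mu'\geq E$. If $\mu'=\mu$, then
\begin{equation}
 \boxed{E^+\leq\Bigl(1-\frac{\alpha}{\tau+2}\Bigr)E.}
 \label{eq:contraction}
\end{equation}
If $\mu'>\mu$ and $\tau\geq2\sqrt\nu$, the same bound holds with $8\alpha\nu\mu'$ added to its right-hand side.
\end{proposition}

\emph{Proof.} Set
\[
 \lambda=1-\frac\alpha{\tau+2},\qquad \kappa=\alpha\,\frac{\tau+1}{\tau+2}=\lambda+\alpha-1,\qquad h(c)=\frac{c}{\tau+1/c}.
\]
For $c>0$, direct calculation gives
\begin{equation}
 \frac{\tau}{\tau+2}+\frac{2(\tau+1)}{\tau+2}\,h(c)-\Phi(c)
 =\frac{\tau\,(c+1/c-2)}{(\tau+2)(\tau+1/c)}\geq0.
 \label{eq:scalar}
\end{equation}
Since $\Phi^{\alpha/2}\leq1-\frac\alpha2+\frac\alpha2\Phi$, it follows that $\Phi(c)^{\alpha/2}\leq\lambda+\kappa h(c)$. Replacing $c$ by $1/c$ gives $\Phi(c)^{-\alpha/2}\leq\lambda+\kappa h(1/c)$. With $a=R^{1/2}e_s$ and $d=R^{-1/2}e_y$, we conclude that
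\[
 N_{R_+}\leq\lambda N_R+\kappa(H_s+H_y),\qquad H_s=a^\top h(C)a,\quad H_y=d^\top h(C^{-1})d.
\]
Substituting in \eqref{eq:descent} and using $1-\alpha=\lambda-\kappa$ yields
\begin{equation}
 E^+\leq\lambda E+\kappa\,(H_s+H_y-2G).
 \label{eq:balance}
\end{equation}

We next bound $H_s$ and $H_y$ in terms of the local errors
\[
 t_s=\|e_s\|_s=\frac{\|Ca\|}{\sqrt{\mu'}},\qquad
 t_y=\frac{\|e_y\|_s^*}{\mu'}=\frac{\|C^{-1}d\|}{\sqrt{\mu'}}.
\]
The function $\mathfrak m(X,Y)=XY/(X+Y)$, with $\mathfrak m(0,0)=0$, is nondecreasing, concave and positively homogeneous on $\R_+^2$, and hence superadditive. Moreover $h(c)=\mathfrak m(c/\tau,c^2)$. Expanding $a$ in an eigenbasis of $C$ and then applying Cauchy--Schwarz gives
\begin{equation}
 H_s\leq\mathfrak m\Bigl(\frac{a^\top Ca}{\tau},\,\|Ca\|^2\Bigr)
 \leq\mu'\,\mathfrak m(\zeta t_s,t_s^2),\qquad
 \zeta:=\frac{\sqrt{N_R}}{\tau\sqrt{\mu'}}.
 \label{eq:H}
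\end{equation}
In the same way, $H_y\leq\mu'\mathfrak m(\zeta t_y,t_y^2)$.

Suppose that $\mu'=\mu$. Then $G=\mu\ip{\nabla F(s)-\nabla F(s_*)}{s-s_*}\geq0$, so $N_R\leq E$ and $\zeta\leq1$. By \eqref{eq:H} and \eqref{eq:sc},
\[
 H_s\leq\frac{\mu t_s^2}{1+t_s}\leq G,\qquad H_y\leq\frac{\mu t_y^2}{1+t_y}\leq G.
\]
The last term in \eqref{eq:balance} is therefore nonpositive, which proves \eqref{eq:contraction}.

Now suppose that $\mu'>\mu$, and let $\Sigma=(\ip{s}{y_*}+\ip{y}{s_*})/\mu'\geq0$. Since $\ip sy=\nu\mu'$ and $\ip{s_*}{y_*}=\nu\mu$, we have
\begin{equation}
 G\geq\mu'(\Sigma-2\nu),\qquad N_R=E-2G\leq\mu'(\tau^2+4\nu),
 \label{eq:mismatch}
\end{equation}
so $\zeta\leq2$. The triangle inequality and \eqref{eq:cone-bounds} give $t_s+t_y\leq\Sigma+2\sqrt\nu$. Using $\mathfrak m(X,Y)\leq X$, we obtain
\[
 H_s+H_y-2G\leq2\mu'(\Sigma+2\sqrt\nu)-2\mu'(\Sigma-2\nu)\leq8\nu\mu'.
\]
Since $\kappa\leq\alpha$, the second claim follows from \eqref{eq:balance}. \hfill$\square$

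\subsection{Global complexity}

Proposition~\ref{prop:contraction} turns a bound on the error into a smaller bound, which can serve as the next shift. Given $r_k>0$, iteration $k$ recovers $(s_k,y_k)$ from $(v_k,R_k)$ at a parameter $\mu_k\geq\mu$. It then applies \eqref{eq:shifted} and \eqref{eq:step} with $\tau_k=r_k/\sqrt{\mu_k}$, and sets
\begin{equation}
 r_{k+1}^2=r_k^2\times
 \begin{cases}
 1-\alpha/(\tau_k+2),&\mu_k=\mu,\\
 1-\alpha/(2\tau_k+4),&\mu_k>\mu.
 \end{cases}
 \label{eq:schedule}
\end{equation}
For both choices of $\mu_k$ below, all of these scalars are determined before the first iteration.

\begin{theorem}[Global convergence of shifted matching]
\label{thm:main}
Suppose that \eqref{eq:P} has a central point $(s_*,y_*)$ at $\mu>0$. Let $v_0\in\R^m$ and $R_0\succ0$ be arbitrary, and let $r_0=D\sqrt\mu$, where $D\geq1$ and
\[
 \|v_0-(s_*-R_0^{-1}y_*)\|_{R_0}\leq r_0.
\]
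For $0<\varepsilon\leq1$, the bound $\|s_k-s_*\|_{s_*}\leq\varepsilon$ holds in each of the following cases.
\begin{enumerate}
\item[(i)] With $\mu_k\equiv\mu$ and any $\alpha\in(0,2]$, it holds for all $k\geq\frac2\alpha\bigl(D+2\log(D/\varepsilon)\bigr)$. For $\alpha=2$ it also holds for all
\begin{equation}
 \boxed{k\geq D+2\log D+\log_{3/2}\log_2(2/\varepsilon).}
 \label{eq:free-bound}
\end{equation}
\item[(ii)] With $\mu_k=\max\{\mu,\,r_k^2/(20\nu)^2\}$ and $\alpha=2$, it holds for all $k\geq k_\varepsilon$, where
\begin{equation}
 \boxed{k_\varepsilon=O\bigl(\nu\log(1+D/\nu)+\log\log(3/\varepsilon)\bigr)}
 \label{eq:poly-bound}
\end{equation}
with an absolute implied constant.
\end{enumerate}
\end{theorem}

\emph{Proof.} We first show by induction that $E_k\leq r_k^2$. If $\mu_k=\mu$, the inductive step is \eqref{eq:contraction}. Otherwise $\tau_k=20\nu$, and the additional term in Proposition~\ref{prop:contraction} is
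\[
 8\alpha\nu\mu_k=\frac{2\alpha r_k^2}{5\tau_k}\leq\frac{\alpha r_k^2}{2\tau_k+4},
\]
which \eqref{eq:schedule} allows for.

Suppose that $\mu_k=\mu$ and $\tau_k\leq1$. Let $t$ be any of $t_s$, $t_y$ and $\|s_k-s_*\|_{s_*}$ at iteration $k$. By \eqref{eq:sc} and \eqref{eq:E}, $t^2/(1+t)\leq G_k/\mu\leq\tau_k^2/4$. This forces $t\leq1$, and then
\begin{equation}
 t\leq\tau_k.
 \label{eq:local-error}
\end{equation}
It remains to count the steps until $\tau_k\leq\varepsilon$.

In case (i), write $u=\alpha/(\tau_k+2)$, so that $\tau_{k+1}=\tau_k\sqrt{1-u}$. Then $\tau_k-\tau_{k+1}\geq u\tau_k/2$ and $2\log(\tau_k/\tau_{k+1})\geq u$. Hence $\tau_k+2\log\tau_k$ decreases by at least $\alpha/2$ at every step, which proves the first bound. For $\alpha=2$ it also shows that $\tau_k\leq1$ after $\lceil D+2\log D-1\rceil$ steps. In this case $\tau_{k+1}/2\leq(\tau_k/2)^{3/2}$, so $j$ further steps give $\tau_k\leq2\cdot2^{-(3/2)^j}$. This proves \eqref{eq:free-bound}.

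In case (ii), $r_k^2$ shrinks by the factor $1-1/(20\nu+2)$ as long as $\mu_k>\mu$. There are at most $\lceil44\nu\log\max\{1,D/(20\nu)\}\rceil$ such steps. Afterwards case (i) applies with initial shift at most $\min\{D,20\nu\}$, which is $O(\nu\log(1+D/\nu))$. \hfill$\square$

\paragraph{Interpreting the bounds.}
Part (i) uses only the monotonicity of $\M$ and inequality \eqref{eq:sc}. It therefore holds for any closed convex objective for which \eqref{eq:step} is solvable, and it does not depend on $\nu$. It also describes the global effect of doubling the correction. Passing from $\alpha=1$ to $\alpha=2$ halves the bound on the initial phase and makes the final phase superlinear.

\paragraph{Comparison with a fixed metric.}
Take $\mu=1$ and minimise $x/\Lambda$ subject to $s_1=x$, $s_2=1/\Lambda$ and $s\geq0$, where $\Lambda$ is large. The central point has $s_1=y_2=\Lambda$. From $s=y=(1,1)$ and $R_0=I$ we may take $D=\sqrt2\Lambda$. With a fixed metric $\rho I$, $\rho\geq1$, the first correction is $(1/s_1-1/\Lambda)/\rho$. Recovery is increasing and nonexpansive, so $s_1\leq s_1^+\leq s_1+2/s_1$ while $s_1\leq\Lambda$. Thus $s_1^2$ grows by at most $8$ per step. For $\rho\leq1$ the same holds for $y_2^2$. Every fixed scalar metric therefore needs $\Omega(D^2)$ steps for a small constant accuracy, against $O(D)$ in \eqref{eq:free-bound} and $O(\log D)$ in \eqref{eq:poly-bound}.

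\section{Consequences for algorithm design}
\label{sec:consequences}

\subsection{What if the initial error is unknown?}

The outcome of a run can be checked without knowing whether $r_0$ was large enough. Given a pair with $y=-\mu\nabla F(s)$, solve \eqref{eq:step} once with $R_+=B$, and let $\delta=\|\Delta\|_s$. If $\delta<1$, the unit-ball inclusions give $\widetilde s\in K$ and $\widetilde y\in K^*$. Since $Bs=y$, this feasible pair has duality gap $\ip{\widetilde s}{\widetilde y}=\mu(\nu-\delta^2)\leq\nu\mu$.

Conversely, \eqref{eq:mono} gives $\delta\leq t_s+t_y$. By \eqref{eq:local-error}, a run with a valid $r_0$ passes the test once $r_k\leq\sqrt\mu/4$.

We may therefore run schedule (ii) from $(v_0,R_0)$ with the guesses $D_j=\nu(e^{2^j/\nu}-1)$ for $j=0,1,\dots$, testing each run when $r_k\leq\sqrt\mu/4$. Run $j$ takes $O(2^j)$ steps. Summing over $j$, we obtain a primal--dual feasible point with gap at most $\nu\mu$ in $O(\nu\log(1+D/\nu))$ steps, where $D\geq1$ is the smallest valid value.

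\subsection{May a factorisation be reused?}

\begin{proposition}[Arbitrary refresh decisions]
In Theorem~\ref{thm:main}(i), allow any iteration to keep $R_{k+1}=R_k$ and $r_{k+1}=r_k$. However these iterations are chosen, $(s_k,y_k)\to(s_*,y_*)$. The stated bounds remain valid with $k$ counting the metric updates made so far.
\end{proposition}

\emph{Proof.} When the update is skipped, \eqref{eq:descent} gives $E_{k+1}\leq E_k-2\alpha G_k$. The invariant $E_k\leq r_k^2$ is thus preserved, which proves the second claim. If there are infinitely many updates, then $G_k\leq r_k^2/4\to0$. Otherwise $\sum_kG_k<\infty$. In both cases \eqref{eq:sc} gives $s_k\to s_*$, and hence $y_k\to y_*$. \hfill$\square$

\medskip
In particular, the defect test of \cite{pg} gives a globally convergent method at every tolerance once its assignment $R=B$ is replaced by \eqref{eq:shifted}.

\subsection{What remains without a barrier?}

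On the orthant, the shifted rule has a limit as $\mu\downarrow0$ with $r$ fixed. For $\alpha=1$ it is
\begin{equation}
 \rho_i^+=\rho_i\left(\frac{r+y_i/\sqrt{\rho_i}}{r+s_i\sqrt{\rho_i}}\right)^{1/2}.
 \label{eq:admm-rule}
\end{equation}
Like \eqref{eq:limited}, it raises the penalties of active constraints and lowers those of inactive ones. The difference is that a small scaled slack or multiplier now causes only a small change.

\begin{proposition}[A convergent active-set rule for ADMM]
Let $K=\R_+^m$, $\mu=0$ and $\alpha=1$. Use \eqref{eq:admm-rule} with a constant $r>0$ such that $E_0\leq r^2$ for some KKT pair $(s_*,y_*)$.
\begin{enumerate}
\item[(i)] If the penalties are clipped to any compact subinterval of $(0,\infty)$ containing their initial values, then $(s_k,y_k)$ converges to a KKT pair.
\item[(ii)] Without clipping, if the KKT pair is unique and $s_*+y_*>0$, then $(s_k,y_k)$ converges to it. For large $k$, iteration $k$ multiplies the Euclidean error by $O(k^{-2})$.
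\end{enumerate}
\end{proposition}

\emph{Proof.} Here $G=\ip{s}{y_*}+\ip{y}{s_*}\geq0$. Suppose that $E\leq r^2$. If $y_i>0$, then $s_i=0$, so $\sqrt{\rho_i}\,s_{*,i}\leq\sqrt{N_R}\leq r$. Raising $\rho_i$ increases $N_R$ by at most
\[
 (\rho_i^+-\rho_i)s_{*,i}^2\leq\frac{\sqrt{\rho_i}\,y_i}{2r}\,s_{*,i}^2\leq\tfrac12y_is_{*,i}.
\]
Symmetrically, if $s_i>0$ the increase is at most $\frac12s_iy_{*,i}$. These bounds also hold with clipping. By \eqref{eq:descent} and induction,
\begin{equation}
 E_{k+1}\leq E_k-\tfrac32G_k-\|\Delta_k\|_{R_{k+1}}^2.
 \label{eq:fejer}
\end{equation}

In case (i), the iterates are bounded and $\Delta_k\to0$, so they have a cluster point, which is a KKT pair. Measured from this pair, $E_k$ tends to zero along a subsequence. Once it is below $r^2$, \eqref{eq:fejer} applies to this pair as well, and the whole sequence converges.

In case (ii), exchange $s_i$ with $y_i$ and invert $\rho_i$ wherever $y_{*,i}>0$. This preserves the form of the iteration and keeps $\M$ affine and monotone, so we may assume that $s_*>0$ and $y_*=0$. Then \eqref{eq:fejer} gives $\sum_k\|y_k\|<\infty$. Since $\sqrt{\rho_i^+}\leq\sqrt{\rho_i}+y_i/(4r)$, the penalties are bounded above, and so $\widetilde y_k=y_k-R_{k+1}\Delta_k\to0$.

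No nonzero direction $(u,0)$ is parallel to $\M$, since otherwise $(s_*+\epsilon u,0)$ would be another KKT pair for small $\epsilon$. Hence there is a constant $c$ with $\|\widetilde s_k-s_*\|\leq c\|\widetilde y_k\|$, and eventually $\widetilde s_k\geq s_*/2$. Recovery gives
\[
 y_{k+1}=\max\{y_k-R_{k+1}\widetilde s_k,\,0\}.
\]
A penalty does not decrease while its multiplier is positive. Every multiplier therefore reaches zero in finitely many steps and stays there. From then on $s_{k+1}=\widetilde s_k\geq s_*/2$, and
\[
 \|s_{k+1}-s_*\|\leq c\,\|R_{k+1}\|\,\|s_{k+1}-s_k\|.
\]
Finally, $u_i=\rho_i^{-1/2}$ now obeys $u_i^+=u_i(1+s_i/(ru_i))^{1/4}$. The increment $u_i^+-u_i$ increases with both $u_i$ and $s_i$, so it is bounded below by a positive constant. Thus $\|R_k\|=O(k^{-2})$, and the rate follows by the triangle inequality. \hfill$\square$

\subsection{Can semidefinite structure be kept?}

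Let $K$ be the cone of $\nu\times\nu$ positive semidefinite matrices, with $F=-\log\det$. Recovery takes one eigenvalue decomposition when the metric has the form $R(X)=W^{-1}XW^{-1}$ with $W\succ0$. The update \eqref{eq:shifted} need not preserve this form, so we give a variant that does.

The scaled matrices $\bar S=W^{-1/2}SW^{-1/2}$ and $\bar Y=W^{1/2}YW^{1/2}$ satisfy $\bar S\bar Y=\mu'I$. With $r=\tau\sqrt{\mu'}$, set
\begin{equation}
 W_+=W^{1/2}\bigl[(rI+\bar S)(rI+\bar Y)^{-1}\bigr]^{\alpha/4}W^{1/2}.
 \label{eq:sdp-rule}
\end{equation}
For $\alpha=2$ this is the Nesterov--Todd scaling point \cite{nt} of the shifted pair $(S+rW,\,Y+rW^{-1})$.

\begin{proposition}[Semidefinite shifted matching]
For $\tau\geq2$, Proposition~\ref{prop:contraction} also holds for the update \eqref{eq:sdp-rule}.
\end{proposition}

\emph{Proof.} After a congruence and a scaling, we may assume that $W=I$, $\mu'=1$, $S=\diag(s_i)$ and $Y=\diag(y_i)$ with $y_i=1/s_i$. The new metric multiplies entry $(i,j)$ by $\Phi_{ij}^{\alpha/2}$, where
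\[
 \Phi_{ij}=\sqrt{\frac{\tau+y_i}{\tau+s_j}\cdot\frac{\tau+y_j}{\tau+s_i}}
 \leq\frac12\Bigl(\frac{\tau+y_i}{\tau+s_j}+\frac{\tau+y_j}{\tau+s_i}\Bigr).
\]
Put $h_{ij}=\frac12\bigl(y_i/(\tau+s_j)+y_j/(\tau+s_i)\bigr)$. Subtracting the right-hand side above from $\frac\tau{\tau+2}+\frac{2(\tau+1)}{\tau+2}h_{ij}$ leaves a positive multiple of
\[
 \tau\Bigl(\frac{(s_i-1)^2}{s_i}+\frac{(s_j-1)^2}{s_j}\Bigr)+2(s_i-1)(s_j-1).
\]
Only the case $s_i>1>s_j$, or its reverse, could make this negative. In that case the first fraction is at least $(s_i-1)(1-s_j)$ if $s_is_j\geq1$, and the second fraction is at least this product if $s_is_j\leq1$. The expression is therefore nonnegative for $\tau\geq2$.

This is the analogue of \eqref{eq:scalar}. With $Z=S-S_*$, it gives \eqref{eq:balance} with
\[
 H_s=\sum_{i,j}h_{ij}Z_{ij}^2=\tr\bigl(YZ(\tau I+S)^{-1}Z\bigr),
\]
and with $H_y$ defined by exchanging the primal and dual matrices.

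If $\mu'=\mu$, then $\|Z\|\leq\tau$, so $S_*\preceq\tau I+S$. Hence $H_s\leq\tr(S^{-1}ZS_*^{-1}Z)=G$, and likewise $H_y\leq G$.

If $\mu'>\mu$, then \eqref{eq:mismatch} gives $S_*\preceq2(\tau I+S)$, and so $S_*(\tau I+S)^{-1}S_*\preceq2S_*$. Expanding $Z$ and dropping the nonpositive cross terms gives $H_s\leq\nu+2\ip{Y}{S_*}$. Together with the corresponding bound on $H_y$ and \eqref{eq:mismatch}, this yields $H_s+H_y-2G\leq6\nu$. In both cases \eqref{eq:balance} completes the proof. \hfill$\square$

\medskip
We may thus use \eqref{eq:sdp-rule} in Theorem~\ref{thm:main}(ii), with $\max\{\tau_k,2\}$ in place of $\tau_k$ in the update and in \eqref{eq:schedule}. Once the shift reaches $2$, the bound $r_k^2$ halves at every step. The iteration count becomes $O(\nu\log(1+D/\nu)+\log(2/\varepsilon))$.

\section{Conclusion}

Matching the splitting metric to barrier curvature can destroy global convergence, and neither a constant damping of the step nor a constant limit on the metric change repairs it. Shifting the match by a bound on the Moreau-slack error does repair it, because self-concordance supplies the surplus needed to pay for the shifted update. A single inequality then gives an iteration that starts as an almost fixed-metric splitting method and finishes as an implicit IPM, with explicit bounds from every starting point.

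Two questions remain open. We do not know whether the factor $\nu$ in \eqref{eq:poly-bound} can be reduced to $\sqrt\nu$ without embedding or perturbing the problem. Nor do we know whether the unclipped rule \eqref{eq:admm-rule} converges on every degenerate quadratic program.

\end{document}
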